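\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\operatorname{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fz}{\mathfrak{z}}

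\title{A Few Matrices Are Enough:\\ Identifying Deep Networks with Unknown Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On each input, a neural network induces a quiver representation, which contracts to a single matrix. Leblanc, Rasolomanana and Armenta proved that isomorphic networks induce the same matrices. We prove a converse that needs only a few inputs and no knowledge of the activation functions. Under an explicit condition on the widths, these matrices determine the depth, the widths and the weights of almost every multilayer perceptron with transcendental analytic activations, up to renumbering and rescaling neurons. The competing network may be any multilayer perceptron that is no larger, with an arbitrary function at each neuron. When all layers have the same even width $m$ and there are $L\le m/4$ hidden layers, $4L+2$ random inputs suffice and at least $L$ are necessary. For every choice of widths we also compute exactly how many dimensions of the induced representation are lost in one matrix. The proofs give a uniqueness theorem, at every depth, for the multilayer analogue of the CP tensor decomposition.
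\end{abstract}

\section{Introduction}

Understanding a neural network starts with choosing an object that records its computation. Quiver representation theory offers a candidate. Following \citet{armenta1} and \citet{armenta2}, a network $(W,f)$ with $d$ inputs and $k$ outputs turns an input $x$ into a quiver representation $\varphi(W,f)(x)$, and then into a $k\times d$ matrix $\M(W,f)(x)$. \citet{leblanc} proved that this matrix is unchanged by isomorphisms of networks, unlike the hidden activations. They proposed it as a lossless record of the forward pass.

Invariance is one half of what such a proposal needs. The other half is that the matrices tell different computations apart. This is far from evident. The matrix has the same size at every depth, each entry sums exponentially many paths, and the theory lets every neuron carry its own activation function. With that much freedom, a finite table of outputs says very little about the weights, since one can usually change the weights and refit the activations by interpolation.

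We show that the matrices behave differently. They all lie, after division by the input, on an algebraic variety that depends on the weights alone. Each hidden neuron contributes a matrix of rank one to the tangent space of this variety. The main step of the paper is that, below an explicit threshold, the tangent space contains no other matrices of rank one. Thus every neuron of every layer can be recognized in the geometry of the matrix space. When the hidden layers are at least as wide as the input and the output, the threshold is roughly that the network has fewer than $dk$ hidden neurons.

Our contributions are the following.
\begin{itemize}
\item[1] For all widths, we compute the dimension of the information lost in one matrix. We show that nothing is lost strictly below the resulting threshold (Theorem~\ref{thm:one}).
\item[2] We prove that a few matrices determine the architecture, the weights and the induced representations, against competitors with arbitrary activation functions (Theorems~\ref{thm:alg} and~\ref{thm:main}). This is our main result.
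\item[3] We deduce that the map $x\mapsto\M(W,f)(x)$ also determines the activation functions of a network without biases (Corollary~\ref{cor:converse}).
\item[4] We prove lower bounds (Theorem~\ref{thm:lower}). The condition on the widths is necessary up to a boundary term. For wide networks that stay a fixed fraction below the threshold, our number of inputs is optimal up to a constant factor.
\end{itemize}

\section{Previous Work}

The induced representation and the isomorphisms of networks are due to \citet{armenta1}, and the contraction to a matrix is due to \citet{armenta2}. After the invariance theorem of \citet{leblanc}, the closest work is that of \citet{armenta3}, who calls $\M(W,f)(x)$ the \emph{knowledge matrix}. He proves that for activations of ReLU type it is equivalent, at a general input, to the germ of the network function. That result recovers a local affine map, whereas we recover the layers that produced it. The quotient $f(t)/t$ from which the matrix is built also describes layer-wise relevance propagation \citep{ancona}.

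Identifiability of deep networks from their function has mostly been studied for one known activation: $\tanh$ \citep{fefferman,vlacic}, ReLU \citep{grillo}, or a polynomial \citep{kohn}. For $\tanh$, \citet{grohs} give a version with finitely many samples. Unknown activations are treated by \citet{fronzi} for Kolmogorov--Arnold networks with one hidden layer, given the function on a whole box.

Our algebraic problem is to recover $W_1,\dots,W_{L+1}$ from several products $W_{L+1}D_LW_L\cdots D_1W_1$ with unknown diagonal factors. For $L=1$ this is the CP decomposition of a tensor, whose uniqueness is well understood \citep{kruskal,bocci}. \citet{dreesen} apply it to Jacobians in order to separate unknown univariate functions. For $L=2$ it is the ParaTuck-2 decomposition, for which \citet{harshman} proved uniqueness under rank assumptions, and which \citet{dejonghe} apply to networks. For deep networks, \citet{fiedler} recover products of weights by searching for matrices of rank one near a span of Hessians. We know of no earlier uniqueness theorem for the decomposition above when $L\ge3$.

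Several ideas in the proofs are borrowed. Differentiating a hypothetical second solution goes back to Terracini. Proposition~\ref{prop:rankone} is a multilayer version of the trisecant lemma \citep{chiantini}; that lemma concerns independent general points, while our points are tied together by the weights. Lemma~\ref{lem:rado} follows the pattern of the transversal theorem of \citet{rado}. The argument with two slices in Proposition~\ref{prop:rank} is the infinitesimal form of simultaneous diagonalization \citep{leurgans}. Passing from a dimension count to uniqueness at the cost of one more point is in the spirit of \citet{casarotti}.

\section{Mathematical Background: Notation and Basic Results}

An \emph{architecture} is a list of widths $(n_0,\dots,n_{L+1})$ with $L\ge1$, $n_0=d$, $n_{L+1}=k$ and all $n_l\ge2$. Its quiver has every arrow between consecutive layers. There are $n=n_1+\dots+n_L$ hidden neurons. A \emph{network} $(W,f)$ has real weight matrices $W_l$ of size $n_l\times n_{l-1}$, bias vectors $b_l$, and a function $f_q:\R\to\R$ at each hidden neuron $q$. We leave the biases out of the notation. Starting from $a_0=x$, the pre-activations of layer $l$ are $p_l=W_la_{l-1}+b_l$, and the activation of neuron $q$ is $a_q=f_q(p_q)$.

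The \emph{slope} of $q$ is $s_q(x)=a_q(x)/p_q(x)$, defined when $p_q(x)\neq0$. Let $D_l(x)$ be the diagonal matrix of the slopes of layer $l$. The induced representation $\varphi(W,f)(x)$ consists of the matrices
\[
W_1\diag(x),\quad W_2D_1(x),\quad\dots,\quad W_{L+1}D_L(x),
\]
and $\M(W,f)(x)$ is their product. Arrows leaving bias vertices do not contribute to this $k\times d$ matrix, so we omit them. For any tuple $D=(D_1,\dots,D_L)$ of diagonal matrices, put
\[
\mu_W(D)=W_{L+1}D_LW_L\cdots D_1W_1,\qquad\text{so that}\qquad \M(W,f)(x)=\mu_W(D(x))\diag(x).
\]

Two operations cannot be detected by these matrices. A \emph{layer scaling} replaces each $D_l$ by $c_lD_l$, where $c_1\cdots c_L=1$. If the weights, the slopes and the coordinates of $x$ are non-zero, two tuples of slopes differ by a layer scaling exactly when they give isomorphic representations. Here and below, isomorphisms are the identity at the input and output vertices.

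A \emph{rescaling} is given by non-zero numbers $\sigma_q,\tau_q$ at the hidden neurons. It multiplies the incoming weights and the bias of $q$ by $\sigma_q$, divides the outgoing weights by $\tau_q$, and replaces $f_q(t)$ by $\tau_qf_q(t/\sigma_q)$. The slope of $q$ is multiplied by $\tau_q/\sigma_q$. The induced representations change by the isomorphism $(\sigma_q)$, so the matrices do not change. The isomorphisms of networks of \citet{armenta1} are the case $\sigma=\tau$; the remaining freedom moves a constant factor between an activation and its outgoing weights. We call two sets of weights \emph{equivalent} if they have the same architecture and differ by a rescaling and a renumbering within each hidden layer.

We measure an architecture by two numbers:
\[
\delta=\sum_{l=1}^L(n_l-1),\qquad P=n_1(d-1)+n_L(k-1)+\sum_{l=2}^L(n_l-1)(n_{l-1}-1).
\]
There are $\delta+1$ slopes modulo layer scalings and $P$ weights modulo rescalings. If $w$ is the total number of weights, then $P=w-2n+L-1$. An architecture with the same $d$ and $k$, and with numbers $\delta',P'$, is \emph{no larger} if $\delta'\le\delta$ and $P'\le P$. Its depth may be different.

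A statement holds for \emph{generic} parameters if it holds outside the zero set of a non-zero polynomial. ``Almost every'' refers to Lebesgue measure.

\section{Theoretical Results}

This section states the results, and Appendix~\ref{app:proofs} proves them.

Hidden layer $l$ communicates with the input and the output through spaces of dimensions
\[
d_l=\min(n_0,\dots,n_l),\qquad k_l=\min(n_l,\dots,n_{L+1}).
\]
Write $[m]=\{1,\dots,m\}$, which is empty for $m\le0$. For a set $I$ of hidden layers and an integer $\rho\ge0$, define
\[
\delta(I)=\sum_{l\in I}(n_l-1),\qquad F_\rho(I)=\Big|\bigcup_{l\in I}\,[k_l-\rho]\times[d_l-\rho]\Big|.
\]
The number $F_0(I)$ is the dimension of the part of the matrix space that the layers in $I$ can influence. Our hypothesis says that their neurons fit into it with a margin $\rho$:
\begin{equation}
\delta(I)<F_\rho(I)\quad\text{for every non-empty }I\subseteq[L].\tag{$H_\rho$}
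\end{equation}
Call an architecture \emph{wide} if all hidden widths are at least $\max(d,k)$. In that case $(H_\rho)$ is the single inequality $\delta<(d-\rho)(k-\rho)$.

We first fix the weights and ask what one matrix retains of the induced representation.

\begin{Theorem}\label{thm:one}
Fix any architecture and let $(W,D)$ be generic. Modulo layer scalings, the complex solutions $D'$ of $\mu_W(D')=\mu_W(D)$ form a set of dimension
\[
\lambda=\max\Big(0,\ \max_{I\neq\emptyset}\big(\delta(I)+1-F_0(I)\big)\Big).
\]
In particular, this set is finite if and only if $(H_0)$ holds. If $\delta(I)+1<F_0(I)$ for all $I\ne\emptyset$, then every solution is a layer scaling of $D$.
\end{Theorem}

Now let the weights and the architecture be unknown as well. Under $(H_\rho)$ with $\rho\ge1$, put
\[
T_\rho=\begin{cases}
\displaystyle 2+2\sum_{l=1}^L\lceil n_l/\rho\rceil&\text{if }d\ge n_1\ge\dots\ge n_L,\\[3mm]
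\displaystyle 2+\frac{4n}{\rho}+\frac6\rho\sum_{l=2}^L\frac{n_{l-1}n_l}{\max(d_{l-1},k_l)-1}&\text{otherwise.}
\end{cases}
\]

\begin{Theorem}\label{thm:alg}
Assume $(H_\rho)$ with $\rho\ge1$, let $T\ge T_\rho$, and let $(W,D^1,\dots,D^T)$ be generic. Suppose that
\[
\mu_V(\widetilde D^t)=\mu_W(D^t)\qquad(t=1,\dots,T)
\]
for some weights $V$ on an architecture that is no larger, and some tuples $\widetilde D^t$ of diagonal matrices. Then $V$ is equivalent to $W$. After renumbering and rescaling so that $V=W$, each $\widetilde D^t$ is a layer scaling of $D^t$.
\end{Theorem}

Nothing is assumed about the entries of $V$ and $\widetilde D^t$. The slopes of an actual network depend on only $d$ variables, so one still has to show that they are generic. Call a function \emph{transcendental} if it is real-analytic on $\R$ and not algebraic over $\R(t)$. Examples are $\tanh$, the logistic function, softplus, GELU, SiLU and the sine.

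\begin{Theorem}\label{thm:main}
Assume $(H_\rho)$ with $\rho\ge1$, let $T\ge T_\rho$, and fix transcendental activations $f_q$. For almost all weights and biases, and almost all inputs $x_1,\dots,x_T$, the following holds. Let $(V,g)$ be any network that is no larger, with arbitrary functions $g_q:\R\to\R$, such that
\[
\M(V,g)(x_t)=\M(W,f)(x_t)\qquad(t=1,\dots,T).
\]
Then the two networks have the same depth and the same widths, and $V$ is equivalent to $W$. After one renumbering of the neurons, $\varphi(V,g)(x_t)\cong\varphi(W,f)(x_t)$ for all $t$.

If all $f_q(0)=0$, the same holds when the biases of $(W,f)$ are fixed at zero.
\end{Theorem}

A finite sample cannot determine the activation functions themselves. An open set of inputs does, and this gives a converse to the invariance theorem of \citet{leblanc}.

\begin{Corollary}\label{cor:converse}
Consider networks without biases. Assume $(H_1)$ and fix transcendental activations with $f_q(0)=0$. For almost every $W$ the following holds. If $(V,g)$ has real-analytic activations, satisfies $\delta'\le\delta$, and induces the same matrices as $(W,f)$ on a non-empty open set, then $(V,g)$ is obtained from $(W,f)$ by renumbering and rescaling.
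\end{Corollary}

The last theorem shows that both a condition on the widths and a minimum number of inputs are needed.

\begin{Theorem}\label{thm:lower}
Fix an architecture, transcendental activations and $T\ge1$. Suppose that $(H_0)$ fails, or that $T(dk-\delta-1)<P$. For almost all weights, biases and inputs $x_1,\dots,x_T$, there is a network with the same architecture, polynomial activations and weights not equivalent to $W$ that induces the same $T$ matrices.
\end{Theorem}

\begin{Remark}
The necessary condition $(H_0)$ and the sufficient condition $(H_1)$ differ by one row and one column of a union of rectangles:
\begin{equation}\label{eq:hook}
F_0(I)=F_1(I)+\max_{l\in I}d_l+\max_{l\in I}k_l-1.
\end{equation}
For one wide hidden layer, $(H_1)$ reads $n_1\le(d-1)(k-1)$. This is the known threshold for generic uniqueness of the CP decomposition with many slices \citep{bocci}. Some bound on the competitor is also needed, since one generic hidden layer of $dk$ neurons can produce every $k\times d$ matrix.
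\end{Remark}

\section{Examples of Architectures}

\subsection{Wide Networks}

Let the architecture be wide, with $\delta\le(1-\varepsilon)dk$ and $\varepsilon\min(d,k)\ge2$. Then $(H_\rho)$ holds for $\rho=\lfloor\varepsilon\min(d,k)/2\rfloor$. Since $n\max(d,k)=O(P)$, we get
\[
T_\rho=O\!\left(\frac{P}{\varepsilon\,dk}\right)
\]
with an absolute constant. By Theorem~\ref{thm:lower}, at least $P/(dk)$ inputs are necessary. So the number of matrix entries needed has the same order as the number of weights, even though the activation functions are unknown. If instead $\delta\ge dk$, no finite number of random inputs is enough.

When all widths, including $d$ and $k$, equal an even number $m$ and $L\le m/4$, we may take $\rho=m/2$. Then $T_\rho=4L+2$, while $P/m^2\ge(L+1)(1-2/m)\ge L$.

\subsection{The Widths Used by Leblanc, Rasolomanana and Armenta}

\citet{leblanc} use eight architectures with $d=784$ and $k=10$. The first has five hidden layers of width $500$. It satisfies $(H_4)$, because $2495<496\cdot6$. With these widths and transcendental activations, $1252$ random inputs determine the roughly $1.4$ million weights up to equivalence.

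The other seven violate $(H_0)$. For the fourth, the last eight hidden layers have $\delta(I)=4180$ and $F_0(I)=1180$. The remaining six have $\delta\ge7840=dk$. For these widths, the contraction does lose information about a generic tuple of slopes.

\section{Discussion}

\subsection{Jacobians and Explanations}

The Jacobian of the network is $\mu_W(D)$ with $f_q'(p_q)$ in place of the slopes. Hence Theorem~\ref{thm:alg} applies to Jacobians too, and to any attribution rule that inserts one diagonal factor per layer, whenever those factors are generic. Publishing a few such matrices exactly, together with their inputs, can therefore fix the weights of a model even if its activation functions are kept secret.

\subsection{Limitations}

The results concern exact matrices and fully connected layers. They prove uniqueness and do not provide an efficient algorithm. The network being identified cannot use ReLU, whose slopes are not generic, although the competitor can. For $L\ge2$ we do not know whether the weights are determined when $(H_0)$ holds and $(H_1)$ fails.

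\section{Conclusion}

Whether the induced matrices retain a computation is governed by a count of neurons against matrix entries. Above the threshold, one matrix loses a computable number of dimensions, and no finite random sample fixes the weights. Below it, with a margin of one row and one column, a few matrices determine every layer without any knowledge of the activation functions.

\begin{thebibliography}{99}\small
\bibitem[Ancona et~al.(2018)]{ancona} M.~Ancona, E.~Ceolini, C.~\"Oztireli and M.~Gross. Towards better understanding of gradient-based attribution methods for deep neural networks. \emph{ICLR}, 2018.
\bibitem[Armenta(2026)]{armenta3} M.~Armenta. Hidden activations are not enough I: Knowledge matrices as higher representations. arXiv:2609.34166, 2026.
\bibitem[Armenta and Jodoin(2021)]{armenta1} M.~Armenta and P.-M. Jodoin. The representation theory of neural networks. \emph{Mathematics} 9, 2021.
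\bibitem[Armenta et~al.(2022)]{armenta2} M.~Armenta, T.~Br\"ustle, S.~Hassoun and M.~Reineke. Double framed moduli spaces of quiver representations. \emph{Linear Algebra Appl.} 650, 2022.
\bibitem[Bocci et~al.(2014)]{bocci} C.~Bocci, L.~Chiantini and G.~Ottaviani. Refined methods for the identifiability of tensors. \emph{Ann. Mat. Pura Appl.} 193, 2014.
\bibitem[Casarotti and Mella(2023)]{casarotti} A.~Casarotti and M.~Mella. From non-defectivity to identifiability. \emph{J. Eur. Math. Soc.} 25, 2023.
\bibitem[Chiantini and Ciliberto(2002)]{chiantini} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem[De~Jonghe et~al.(2023)]{dejonghe} J.~De~Jonghe, K.~Usevich, P.~Dreesen and M.~Ishteva. Compressing neural networks with two-layer decoupling. \emph{IEEE CAMSAP}, 2023.
\bibitem[Dreesen et~al.(2015)]{dreesen} P.~Dreesen, M.~Ishteva and J.~Schoukens. Decoupling multivariate polynomials using first-order information and tensor decompositions. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.
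\bibitem[Fefferman(1994)]{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.} 10, 1994.
\bibitem[Fiedler et~al.(2023)]{fiedler} C.~Fiedler, M.~Fornasier, T.~Klock and M.~Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. \emph{Appl. Comput. Harmon. Anal.} 62, 2023.
\bibitem[Fronzi(2026)]{fronzi} M.~Fronzi. Global identifiability of shallow Kolmogorov--Arnold networks. arXiv:2612.09318, 2026.
\bibitem[Grillo and Mont\'ufar(2026)]{grillo} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
\bibitem[Grohs and Tr\"odler(2026)]{grohs} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867, 2026.
\bibitem[Harshman and Lundy(1996)]{harshman} R.~A. Harshman and M.~E. Lundy. Uniqueness proof for a family of models sharing features of Tucker's three-mode factor analysis and PARAFAC/CANDECOMP. \emph{Psychometrika} 61, 1996.
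\bibitem[Kohn et~al.(2026)]{kohn} K.~Kohn, G.~L. Marchetti, A.~Massarenti and M.~Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.
\bibitem[Kruskal(1977)]{kruskal} J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18, 1977.
\bibitem[Leblanc et~al.(2024)]{leblanc} S.~Leblanc, A.~Rasolomanana and M.~Armenta. Hidden activations are not enough: A general approach to neural network predictions. arXiv:2409.13163, 2024.
\bibitem[Leurgans et~al.(1993)]{leurgans} S.~E. Leurgans, R.~T. Ross and R.~B. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
\bibitem[Rado(1942)]{rado} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{vlacic} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376, 2021.
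\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We work over $\C$ until Section~\ref{sec:real}. Besides the theorem on the dimension of fibres, we use three standard facts.
\begin{itemize}
\item A property expressed by polynomial equations over $\Q$, logical connectives and quantifiers is constructible. It holds generically or fails generically, and any point with algebraically independent coordinates over $\Q$ decides which.
\item The rank of a polynomial family of matrices is maximal at generic parameters. So one example proves a generic lower bound.
\item If a constructible system has a solution for generic parameters, then it has a solution depending holomorphically on the parameters in some open ball. This follows from generic smoothness.
\end{itemize}

\subsection{The Tangent Space}

Let $X_W$ be the Zariski closure of the image of $\mu_W$. It is irreducible. Because of the layer scalings, $\dim X_W\le\delta+1$ for every $W$. Replacing $W_l$ by $D_lW_l$ moves an invertible tuple $D$ to the tuple $\mathbf 1$ of identity matrices. So statements about generic $(W,D)$ can be checked at $D=\mathbf 1$ for generic $W$. Put
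\[
A_l=W_{L+1}\cdots W_{l+1},\qquad B_l=W_l\cdots W_1,\qquad N=A_lB_l,\qquad \psi_l(Z)=A_lZB_l.
\]
Write $\gl_m$ for the $m\times m$ matrices, $\ft$ for the diagonal ones and $e_{qr}$ for the matrix units. For a neuron $q$ in layer $l$, let $u_q$ be its column in $A_l$, let $v_q$ be its row in $B_l$, and let $R_q=u_qv_q$. The $R_q$ of any one layer sum to $N$. The image of the differential of $\mu_W$ at $\mathbf 1$ is
\[
\cT=\sum_l\psi_l(\ft)=\operatorname{span}\{R_q\}.
\]

For generic $W$, the matrices $A_l$, $B_l$ and $N$ have ranks $k_l$, $d_l$ and $\min_i n_i$. Moreover, within layer $l$, any $k_l$ of the $u_q$ are independent, and so are any $d_l$ of the $v_q$. To see this, take rectangular identity matrices as weights and renumber the neurons.

The column spaces $\cU_l$ of the $A_l$ increase with $l$, and the row spaces $\cV_l$ of the $B_l$ decrease. The image of $\psi_l$ is $\cE_l=\cU_l\otimes\cV_l$. In bases adapted to the two chains, $\cE_l$ consists of the matrices supported on $[k_l]\times[d_l]$. Hence $\cE_I=\sum_{l\in I}\cE_l$ has dimension $F_0(I)$.

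A \emph{base change} $g_l\in GL_{n_l}$ at layer $l$ replaces $(W_{l+1},W_l)$ by $(W_{l+1}g_l,g_l^{-1}W_l)$. It fixes $N$, all the spaces $\cE_i$, and the maps $\psi_i$ with $i\neq l$. For a subspace $\fh\subseteq\gl_{n_l}$, it replaces $\psi_l(\fh)$ by $\psi_l(\fh^{g_l})$, where $\fh^g=g\fh g^{-1}$.

Given a partition of $[m]$ into $r\ge2$ blocks, let $\fz\subseteq\ft$ consist of the matrices that are scalar on each block. Let $\fo$ be the sum of $\fz$ and the space of matrices whose diagonal blocks vanish. For the trace pairing, $\ft^\perp$ consists of the matrices with zero diagonal, and $\fo^\perp$ consists of the block diagonal matrices with traceless blocks.

\begin{Lemma}\label{lem:growth}
Let $\psi$ be a linear map on $\gl_m$ that kills the identity. Let $(\fh,c)$ be $(\ft,m-1)$ or $(\fo,r)$. Then $\dim\psi(\fh^g)\ge\min(\rank\psi,c)$ for generic $g$.
\end{Lemma}

\begin{proof}
Put $\Xi_g=g^{-1}(\ker\psi)^\perp g$ and $K_g=\Xi_g\cap\fh^\perp$. By duality,
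\[
\dim\psi(\fh^g)=\rank\psi-\dim K_g=\dim\big((\Xi_g+\fh^\perp)/\fh^\perp\big).
\]
We may assume that $K_g\neq0$ for generic $g$. On the open set where their dimension is minimal, the $K_g$ form a vector bundle. Given $\xi\in K_g$ and $Z\in\gl_m$, there is therefore a holomorphic curve $\xi(t)\in\Xi_g$ with $\xi(0)=\xi$ and $e^{-tZ}\xi(t)e^{tZ}\in\fh^\perp$. Differentiating gives
\[
[\xi,Z]\in\Xi_g+\fh^\perp .
\]
It suffices to find $c$ such commutators that are independent modulo $\fh^\perp$.

Let $\fh=\ft$. For $i\ne j$, consider the property that some $\xi\in K_g$ has $\xi_{ij}\neq0$. It holds generically for at least one pair $(i,j)$. Multiplying $g$ on the right by permutation matrices shows that it holds generically for every pair. The diagonal of $[\xi,e_{ji}]$ is $\xi_{ij}(e_{ii}-e_{jj})$, and these diagonals span a space of dimension $m-1$.

Let $\fh=\fo$ and $0\neq\xi\in K_g$. On the coordinate subspace $Y$ of some block, $\xi$ is non-zero and traceless, hence not scalar. Let $Y'$ be the sum of the other blocks, so $\dim Y'\ge r-1$. Choose $y\in Y$ with $\xi y\notin\C y$. For each non-zero row vector $z$ supported on $Y'$, the matrix $[\xi,yz]=(\xi y)z-y(z\xi)$ is a non-zero element of $\operatorname{Hom}(Y',Y)$. This gives $r-1$ independent commutators. The transposed argument gives $r-1$ more in $\operatorname{Hom}(Y,Y')$. Finally, $2(r-1)\ge r$.
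\end{proof}

\begin{Lemma}\label{lem:rado}
Let $\psi_l$ be finitely many linear maps from spaces $\gl_{m_l}$ to one vector space, with images $\cE_l$. Let $\mathcal Y$ be a subspace containing the images of the identity matrices, and let each $(\fh_l,c_l)$ be as in Lemma~\ref{lem:growth}. For generic $(g_l)$,
\[
\dim\Big(\mathcal Y+\sum_l\psi_l(\fh_l^{g_l})\Big)\ \ge\ \min_I\Big(\dim(\mathcal Y+\cE_I)+\sum_{l\notin I}c_l\Big),
\]
where $I$ ranges over all sets of indices, including the empty set.
\end{Lemma}

\begin{proof}
We use induction on the number of maps, the case of no maps being trivial. Let $j$ be the last index and let $\mathcal S=\sum_{l\ne j}\psi_l(\fh_l^{g_l})$. Apply Lemma~\ref{lem:growth} to $\psi_j$ modulo $\mathcal Y+\mathcal S$. For generic $g_j$, the left side is at least the smaller of $\dim(\mathcal Y+\mathcal S)+c_j$ and $\dim(\mathcal Y+\cE_j+\mathcal S)$. Now apply the induction hypothesis to $\mathcal Y$ and to $\mathcal Y+\cE_j$.
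\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Each $\psi_l(\ft)$ contains $N$ and lies in $\cE_l$. Hence, for $I\neq\emptyset$,
\begin{equation}\label{eq:upper}
\dim\cT\le\dim(\cT+\cE_I)\le F_0(I)+\delta-\delta(I).
\end{equation}
Together with $\dim\cT\le\delta+1$, this gives $\dim\cT\le\delta+1-\lambda$. Lemma~\ref{lem:rado} with $\mathcal Y=\C N$ gives the reverse inequality after a base change, and hence for generic $W$. So $\dim X_W=\delta+1-\lambda$, and a generic fibre of $\mu_W$ has dimension $L-1+\lambda$. The layer scalings form a group of dimension $L-1$ that acts freely on this fibre. This proves the formula.

Now assume the strict inequalities. Lemma~\ref{lem:rado} with $\mathcal Y=\cE_l$ gives $\dim(\cT+\cE_l)\ge\delta+2$. So $\psi_l(e_{qr})\notin\cT$ for some pair $q\ne r$ in layer $l$. By renumbering, this holds for every such pair when $W$ is generic.

Suppose that, for generic $W$, the equation $\mu_W(D')=\mu_W(\mathbf 1)$ has a solution that is not a layer scaling of $\mathbf 1$. Choose it holomorphically on a ball of weights. Let $\cT'$ be the image of the differential of $\mu_W$ at $D'$, so $\dim\cT'\le\delta+1$. Let $\psi_l'(Z)$ be the product $\mu_W(D')$ with $D'_l$ replaced by $Z$. Differentiate the equation in the direction $\dot W_l=ZW_l$, and separately in the direction $\dot W_{l+1}=W_{l+1}Z$. This gives
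\[
\psi_l(Z)\equiv\psi'_l(D'_lZ)\equiv\psi'_l(ZD'_l)\pmod{\cT'}.
\]
Taking $Z$ diagonal shows that $\cT\subseteq\cT'$, and so $\cT=\cT'$. Taking $Z=e_{qr}$ shows that $s'_q\psi'_l(e_{qr})$ and $s'_r\psi'_l(e_{qr})$ are equal and non-zero modulo $\cT$. Hence $s'_q=s'_r$. Every $D'_l$ is thus scalar, and the scalars have product $1$, a contradiction.
\end{proof}

\subsection{Tangent Matrices of Rank One}

\begin{Lemma}\label{lem:rect}
Let $A$ be a $\beta\times m$ matrix of rank $\beta$, and let $B$ be an $m\times\alpha$ matrix of rank $\alpha$. Partition $[m]$ into $r\ge2$ blocks, the largest of size $m-c$. Let $g$ be generic and suppose that $\cO=A\fo^gB$ is not the whole space of $\beta\times\alpha$ matrices. Then:
\begin{enumerate}
\item $\dim\cO\ge\max(\alpha,\beta)+r-1$;
\item if $\rank AB\ge3$, then $\dim\cO\ge\alpha+\beta+r-2$, with strict inequality when $c\ge2$.
\end{enumerate}
\end{Lemma}

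\begin{proof}
Let $m_1\ge\dots\ge m_r$ be the block sizes, so $c=m-m_1\ge r-1$. Let $Y_i$ be the image under $g$ of the coordinate subspace of block $i$. The map $\xi\mapsto B\xi A$ embeds $\cO^\perp$ into the space of direct sums of traceless endomorphisms of the $Y_i$. The $i$th summand of $B\xi A$ is its product, on either side, with the projection onto $Y_i$. So its columns lie in $Y_i\cap\operatorname{im}B$, and its rows lie in the intersection of $Y_i^*$ with the row space of $A$. For generic $g$ these intersections have dimensions
\[
\alpha_i=\max(0,\alpha-m+m_i),\qquad\beta_i=\max(0,\beta-m+m_i).
\]
Consequently
\begin{equation}\label{eq:blocks}
\dim\cO\ge\alpha\beta-\sum_i\gamma_i,\qquad\gamma_i=\min(\alpha_i\beta_i,\,m_i^2-1).
\end{equation}
As $\cO^\perp\ne0$, we have $\alpha_1\beta_1>0$. Thus $c<\min(\alpha,\beta)$, $\alpha_1=\alpha-c$ and $\beta_1=\beta-c$. Since $\sum\alpha_i\le\alpha$, we get $\sum\gamma_i\le\alpha(\beta-c)$. With the symmetric bound, this gives
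\begin{equation}\label{eq:cmax}
\dim\cO\ge c\max(\alpha,\beta).
\end{equation}

If $c=1$, then $r=2$ and $\gamma_2=0$, so \eqref{eq:blocks} gives $\dim\cO\ge\alpha+\beta-1\ge\max(\alpha,\beta)+1$. If $c\ge2$, then \eqref{eq:cmax} gives $\dim\cO>\max(\alpha,\beta)+c$. This proves the first claim.

For the second claim, note that $\alpha,\beta\ge3$.
\begin{itemize}
\item If $c=1$, then $\fo$ contains all matrices supported on the row and column of the small block. Their images form a space of dimension $\alpha+\beta-1$ whose elements have rank at most two. Since $\cO$ also contains $AB$, its dimension is at least $\alpha+\beta$.
\item If $c=2$ and $r=3$, then \eqref{eq:blocks} gives $\dim\cO\ge2(\alpha+\beta)-4\ge\alpha+\beta+2$.
\item If $c=2$ and $r=2$, it gives $\dim\cO\ge2(\alpha+\beta)-4-\gamma_2$, so we need $\gamma_2<\alpha+\beta-4$. This is clear when $\gamma_2=0$. Otherwise $\alpha_2,\beta_2\in\{1,2\}$ and $m_1\ge2$, so
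\[
\gamma_2=\min(\alpha_2\beta_2,3)<\alpha_2+\beta_2=\alpha+\beta-2m_1\le\alpha+\beta-4.
\]
\item If $c\ge3$, then \eqref{eq:cmax} gives $\dim\cO>\alpha+\beta+c$.\qedhere
\end{itemize}
\end{proof}

Condition $(H_1)$ for $I=\{l\}$ says that $n_l-1<(d_l-1)(k_l-1)$. As $d_l,k_l\le n_l$, it forces $d_l,k_l\ge3$. So under $(H_1)$ all widths are at least three, and $\rank N\ge3$ for generic $W$. By \eqref{eq:hook},
\begin{equation}\label{eq:room}
\dim\cE_I\ge\delta(I)+d_i+k_i\qquad\text{for every }i\in I.
\end{equation}
In particular, the strict inequalities of Theorem~\ref{thm:one} hold.

\begin{Proposition}\label{prop:rankone}
Assume $(H_1)$. For generic $W$, every matrix of rank one in $\cT$ is a multiple of some $R_q$.
\end{Proposition}

\begin{proof}
Suppose instead that, for generic $W$, there is another matrix $R=uv=\sum_l\psi_l(H_l)$ of rank one, with $H_l$ diagonal. Let $I$ be the set of layers for which $H_l$ is not scalar. It is non-empty because $\rank N\ge3$. By moving the scalar terms into one layer of $I$, we may assume that $H_l=0$ for $l\notin I$. For $l\in I$, partition layer $l$ according to the values of $H_l$. Let $r_l$, $\fz_l$ and $\fo_l$ belong to this partition.

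Since $R\in\cE_I$, there is a least $j\in I$ with $u\in\cU_j$. Reduce the columns of $R$ modulo the spaces $\cU_l$ with $l\in I$ and $l<j$. The vector $u$ survives, and all remaining rows lie in $\cV_j$. So $v\in\cV_j$ and $R\in\cE_j$.

\emph{An upper bound.} Fix generic weights and let the base changes $g=(g_l)$ vary. There are finitely many choices of $I$, $j$ and the partitions, so one choice occurs for generic $g$. On some ball we can then choose $H_l(g)\in\fz_l$ holomorphically, with distinct values on distinct blocks, such that
\[
R(g)=\sum_{l\in I}\psi_l\big(g_lH_l(g)g_l^{-1}\big)
\]
is a matrix of the supposed kind lying in $\cE_j$. Choose a generic point of this ball and absorb it into the weights, so that it becomes the identity.

The derivatives of $R(g)$ lie in $u\otimes\cV_j+\cU_j\otimes v$, which has dimension $d_j+k_j-1$. The commutators $[Z,H_l]$ are exactly the matrices whose diagonal blocks vanish. Differentiating with respect to each $g_l$ therefore gives
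\[
\sum_{l\in I}\psi_l(\fo_l)\ \subseteq\ \sum_{l\in I}\psi_l(\fz_l)+\big(u\otimes\cV_j+\cU_j\otimes v\big).
\]
The first space on the right has dimension at most $1+\sum_{l\in I}(r_l-1)$, and both spaces contain $R$. Hence
\begin{equation}\label{eq:small}
\dim\sum_{l\in I}\psi_l(\fo_l)\le d_j+k_j-1+\sum_{l\in I}(r_l-1).
\end{equation}

\emph{A lower bound.} Put $\cO=\psi_j(\fo_j)$, which contains $N$. By Lemma~\ref{lem:rado} with $\mathcal Y=\cO$, there is a partition $I\setminus\{j\}=I'\sqcup I''$ such that the left side of \eqref{eq:small} is at least $\dim(\cO+\cE_{I'})+\sum_{l\in I''}r_l$. Using $r_l\le n_l$, we obtain
\begin{equation}\label{eq:contra}
\dim(\cO+\cE_{I'})+|I''|\le d_j+k_j+r_j-2+\delta(I').
\end{equation}
If $\cO+\cE_{I'}=\cE_{I'\cup\{j\}}$, this contradicts \eqref{eq:room}. So $\cO$ does not fill $\cE_j$ modulo $\cE_{I'}$.

Suppose that $I'\neq\emptyset$. Let $\cU_-$ be the largest $\cU_l$ with $l\in I'$ and $l<j$. Let $\cV_+$ be the largest $\cV_l$ with $l\in I'$ and $l>j$. Take either space to be zero if there is no such $l$. The description by rectangles gives
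\[
\cE_j/(\cE_j\cap\cE_{I'})=(\cU_j/\cU_-)\otimes(\cV_j/\cV_+).
\]
Let $\beta$ and $\alpha$ be the dimensions of the two factors. By the first part of Lemma~\ref{lem:rect}, the image of $\cO$ in this quotient has dimension at least $\max(\alpha,\beta)+r_j-1$. If $I'$ has an element after $j$, the first such element $i$ has $d_i=d_j-\alpha$ and $k_i\ge k_j$. Otherwise the last element $i$ of $I'$ has $k_i=k_j-\beta$ and $d_i\ge d_j$. In both cases \eqref{eq:room} gives
\[
\dim\cE_{I'}\ge\delta(I')+d_j+k_j-\max(\alpha,\beta).
\]
Adding the two bounds contradicts \eqref{eq:contra}.

So $I'=\emptyset$. The second part of Lemma~\ref{lem:rect} and \eqref{eq:contra} now force $I''=\emptyset$ and $c=1$. Thus $I=\{j\}$, and $H_j$ is constant outside one neuron $q$. Then $R$ is a linear combination of $R_q$ and $N$. Since $\rank N\ge3$, it is a multiple of $R_q$, a contradiction.
\end{proof}

\begin{Proposition}\label{prop:variety}
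Assume $(H_1)$ and let $W$ be generic. Let $V$ be any weights on an architecture with $\delta'\le\delta$. If $X_W\subseteq X_V$, then $V$ is equivalent to $W$.
\end{Proposition}

\begin{proof}
We have $\delta+1=\dim X_W\le\dim X_V\le\delta'+1$. So $\delta'=\delta$, and the two irreducible varieties are equal. Call this variety $X$. It contains matrices of rank at least three, so all widths of $V$ are at least three.

On a small connected open subset of the smooth locus of $X$, choose holomorphic sections $N\mapsto D(N)$ of $\mu_W$ and $N\mapsto D'(N)$ of $\mu_V$. We can arrange that all slopes are non-zero and that Proposition~\ref{prop:rankone} holds at $D(N)$. Put $R_q=s_q\,\partial\mu_W/\partial s_q$ at $D(N)$, and define $R'_{q'}$ in the same way for $V$.

Each of the two families spans the tangent space of $X$ at $N$, and each layer sums to $N$. Counting dimensions, the linear relations in either family are exactly those whose coefficients are constant on each layer, with the constants summing to zero. A non-zero relation therefore involves at least two whole layers. In particular, the members of either family have rank one, are pairwise non-proportional, and are independent within a layer.

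\emph{Matching the neurons.} By Proposition~\ref{prop:rankone}, there is an injection $\pi$ such that $R'_{q'}$ is a non-zero multiple of $R_{\pi(q')}$. Summing over a layer of $V$ expresses $N$ in terms of the $R_q$. Any such expression has coefficients that are constant on the layers of $W$. So $\pi$ maps this layer onto a union of layers of $W$. By independence the union is a single layer, and the multiples all equal $1$. Since $\delta'=\delta$, every layer of $W$ is reached. Shrink the open set so that $\pi$ is constant, and use $\pi$ to identify the neurons. We do not yet know that the layers come in the same order.

Differentiating the two sections gives
\[
\sum_qR_q\,\mathrm d\log s_q=\mathrm dN=\sum_qR_q\,\mathrm d\log s'_q.
\]
By the description of the relations, $s'_q=\kappa_qc_l(N)s_q$ for $q$ in layer $l$, where the $\kappa_q$ are non-zero constants and $\prod_lc_l(N)=1$. Absorb the $\kappa_q$ into $V$ by a rescaling. Then $\mu_V$ and $\mu_W$ agree on all layer scalings of the points $D(N)$. These fill an open subset of $\C^n$, so $\mu_V=\mu_W$ as polynomials.

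\emph{Matching the weights.} Choose one neuron $q_l$ in each layer. The coefficient of $s_{q_1}\cdots s_{q_L}$ in $\mu_W$ is the non-zero matrix
\[
\Gamma_W(q_1,\dots,q_L)\cdot(\text{column $q_L$ of }W_{L+1})(\text{row $q_1$ of }W_1),\qquad\Gamma_W=\prod_{l=2}^L(W_l)_{q_lq_{l-1}}.
\]
Its column space varies with $q_L$. In the corresponding formula for $V$, the column space depends only on the neuron chosen in the last layer of $V$. So the last layers correspond, and the output columns are proportional. The same holds for the first layers and the input rows. It follows that $\Gamma_V/\Gamma_W$ is a product of non-zero factors, each depending on one $q_l$.

Take two layers, fix the neurons in all other layers, and form the cross-ratio
\[
\frac{\Gamma(q,r)\,\Gamma(q',r')}{\Gamma(q,r')\,\Gamma(q',r)}\qquad(q\ne q',\ r\ne r').
\]
It is the same for $V$ and $W$. It equals $1$ if the layers are not adjacent. If they are adjacent, it is the cross-ratio of a $2\times2$ submatrix of the weights between them, which differs from $1$ for generic $W$. So layers adjacent in $W$ are adjacent in $V$, and the two orders agree. For $2\le l\le L$, equality of the cross-ratios says that the entrywise quotient of $V_l$ by $W_l$ has rank one. Hence $V$ is a rescaling of $W$.
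\end{proof}

\subsection{The Number of Matrices}

From here to the proof of Theorem~\ref{thm:alg}, assume $(H_\rho)$ with $\rho\ge1$. This implies $(H_1)$, and it implies that all widths exceed $\rho$. For a set $J$ of neurons in one layer, let $\cU_J$ and $\cV_J$ be the spans of their $u_q$ and their $v_q$. Put $\cC_J=\cU_J\otimes\C^d+\C^k\otimes\cV_J$.

\begin{Lemma}\label{lem:deflate}
For generic $W$ and $|J|\le\rho$, we have $\cT\cap\cC_J=\operatorname{span}\{R_q:q\in J\}$.
\end{Lemma}

\begin{proof}
Work in the quotient by $\cC_J$, which is $(\C^k/\cU_J)\otimes(\C^d/\cV_J)$. The image of $N$ is non-zero for generic $W$, as one sees from rectangular identity weights with $J$ an initial segment. The images of $\cU_l$ and $\cV_l$ still form chains, and each loses at most $\rho$ dimensions. So the image of $\cE_I$ has dimension at least $F_\rho(I)\ge\delta(I)+1$ for $I\neq\emptyset$.

Let $j$ be the layer of $J$. Restrict $\psi_j$ to the matrices indexed by the neurons outside $J$. In the quotient, this restriction has the same image as $\psi_j$ and sends the identity to $N$. Base changes on these neurons, and on the other layers, fix $\cC_J$. Lemma~\ref{lem:rado} with $\mathcal Y=\C N$ now shows that the image of $\cT$ has dimension at least $\delta+1-|J|$ for generic $W$. Hence $\dim(\cT\cap\cC_J)\le|J|$. The intersection contains the $|J|$ independent matrices $R_q$.
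\end{proof}

\begin{Proposition}\label{prop:rank}
There is an integer $T_*\le T_\rho-1$ for which the differential of
\[
(W,D^1,\dots,D^{T_*})\longmapsto\big(\mu_W(D^1),\dots,\mu_W(D^{T_*})\big)
\]
has generic rank at least $P+T_*(\delta+1)$.
\end{Proposition}

\begin{proof}
It suffices to find one point with this rank. We take $W$ generic and choose the slopes close to $\mathbf 1$.

\emph{The choice of slopes.} Divide each hidden layer $l$ into $\lceil n_l/\rho\rceil$ groups $J$ of at most $\rho$ neurons. For each group take two directions $H\in\C^n$: its indicator $1_J$, and a vector $h_J$ supported on $J$ with distinct entries $h_q$ there. If $d\ge n_1\ge\dots\ge n_L$, these are all the directions.

Otherwise, for $2\le l\le L$, put $m_l=\max(d_{l-1},k_l)-1$. If $d_{l-1}\ge k_l$, divide layer $l-1$ into $\lceil n_{l-1}/m_l\rceil$ sets $J'$ of size at most $m_l$. Add the directions $1_{J'}$, and mark the pair $(1_J,1_{J'})$ for each such $J'$ and each group $J$ of layer $l$. If $d_{l-1}<k_l$, do the same with the two layers exchanged.

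Our tuples of slopes are $\mathbf 1$, the point $\mathbf 1+\varepsilon H$ for each direction, and the point $\mathbf 1+\varepsilon H+\varepsilon H'$ for each marked pair. Let $T_*$ be their number. The bounds $\lceil y\rceil\le2y$ and $1+\lceil y\rceil\le3y$ for $y\ge1$ give $T_*\le T_\rho-1$.

\emph{The limiting equations.} Consider vectors in the kernel of the differential whose component at the first tuple is zero. Let $\dot W$ be the component in the weights, and let $G(D)$ be the derivative of $\mu_W(D)$ in the direction $\dot W$. Write the other components as $\varepsilon K_H$ and $\varepsilon K_H+\varepsilon K_{H'}+\varepsilon^2K_{HH'}$. Take first and second divided differences of the kernel equations. For $\varepsilon\ne0$ this gives an equivalent linear system, with coefficients polynomial in $\varepsilon$. At $\varepsilon=0$ the system is
\begin{align}
G(\mathbf 1)&=0,\label{eq:zero}\\
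\partial_HG+\mathrm d\mu_W(K_H)&=0,\label{eq:first}\\
\partial_H\partial_{H'}G+\mathrm d^2\mu_W(H,K_{H'})+\mathrm d^2\mu_W(H',K_H)+\mathrm d\mu_W(K_{HH'})&=0,\label{eq:second}
\end{align}
with all derivatives taken at $\mathbf 1$. We claim that these equations force $\dot W$ to be tangent to the isomorphisms, that is, to the rescalings with $\sigma=\tau$.

\emph{First order.} Dots denote derivatives in the direction $\dot W$. We have $\partial_HG=\sum_qH_q\dot R_q$ with $\dot R_q=\dot u_qv_q+u_q\dot v_q$. By \eqref{eq:first} and Lemma~\ref{lem:deflate}, both $\sum_{q\in J}\dot R_q$ and $\sum_{q\in J}h_q\dot R_q$ lie in the span of the $R_q$ with $q\in J$.

The $u_q$ with $q\in J$ are independent, and so are the $v_q$. Reducing the first sum modulo $\cU_J$, and then modulo $\cV_J$, shows that
\[
\dot u_q=\sum_{r\in J}\alpha_{rq}u_r,\qquad\dot v_q=\sum_{r\in J}\beta_{qr}v_r
\]
for some scalars. For $r\ne q$, the coefficients of $u_rv_q$ in the two sums give
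\[
\alpha_{rq}+\beta_{rq}=0,\qquad h_q\alpha_{rq}+h_r\beta_{rq}=0.
\]
So $\alpha_{rq}=\beta_{rq}=0$. By \eqref{eq:zero}, the sum of $(\alpha_{qq}+\beta_{qq})R_q$ over any layer is zero. The $R_q$ of one layer are independent because $\dim\cT=\delta+1$. Hence $\alpha_{qq}=-\beta_{qq}$.

Subtract from $\dot W$ the tangent vector to the isomorphisms with $\dot\sigma_q=\beta_{qq}$. This leaves $G$ unchanged and makes all $\dot u_q$ and $\dot v_q$ zero. We must show that now $\dot W=0$. We already have $\dot W_1=0$, $\dot W_{L+1}=0$ and $\dot W_lB_{l-1}=0$ for $2\le l\le L$. If $d\ge n_1\ge\dots\ge n_L$, each $B_{l-1}$ is onto and we are done.

\emph{Second order.} Now $\partial_HG=0$. By \eqref{eq:first}, each $K_H$ lies in the kernel of $\mathrm d\mu_W$, so it is constant on each layer. Since $\mu_W$ is multilinear in the layers, the terms $\mathrm d^2\mu_W$ in \eqref{eq:second} lie in $\cT$. For a marked pair with $d_{l-1}\ge k_l$, we obtain
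\[
\sum_{q\in J}u_q\sum_{r\in J'}(\dot W_l)_{qr}v_r\in\cT\cap\cC_J.
\]
By Lemma~\ref{lem:deflate}, each inner sum is a multiple of $v_q$. The $v_r$ with $r\in J'$ are independent and span a proper subspace of $\cV_{l-1}$, because $|J'|<d_{l-1}$. The vector $v_q$ is a generic combination of all rows of $B_{l-1}$, so it lies outside that subspace. Hence $(\dot W_l)_{qr}=0$ for $q\in J$ and $r\in J'$. These blocks cover $W_l$. The case $d_{l-1}<k_l$ is the transpose of this one, and the claim follows.

\emph{Counting.} The vector $\dot W$ ranges over a space of dimension at most $n$. Given $\dot W$, each of the other $T_*-1$ unknowns is determined in turn up to the kernel of $\mathrm d\mu_W$, which has dimension $L-1$. So the solutions at $\varepsilon=0$ have dimension at most $n+(T_*-1)(L-1)$. The same bound holds for small $\varepsilon\neq0$. Freeing the component at the first tuple adds at most $n$. The rank is therefore at least
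\[
w+T_*n-2n-(T_*-1)(L-1)=P+T_*(\delta+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Only finitely many architectures are no larger than the given one, so the conclusion is a constructible property of $(W,D^1,\dots,D^T)$. We may therefore assume that these coordinates are algebraically independent over $\Q$. Put $N_t=\mu_W(D^t)$.

Rescale $V$ as follows. Make one entry equal to $1$ in each non-zero row of its first matrix and in each non-zero column of its last matrix. In each other matrix, view the non-zero entries as the edges of a bipartite graph, and make the entries on a spanning forest equal to $1$. The number of remaining non-zero entries is the dimension of the cycle space of this graph, which is at most that of the complete bipartite graph. Thus $\trdeg\Q(V)\le P'$.

Each $N_t$ lies on $X_V$, which is defined over $\Q(V)$ and has dimension at most $\delta'+1$. With Proposition~\ref{prop:rank}, this gives
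\[
\trdeg\Q(V,N_1,\dots,N_{T_*})\le P'+T_*(\delta'+1)\le P+T_*(\delta+1)\le\trdeg\Q(N_1,\dots,N_{T_*}).
\]
So the entries of $V$ are algebraic over $\Q(N_1,\dots,N_{T_*})$, and hence over $\Q(W,D^1,\dots,D^{T_*})$. The entries of $D^{T_*+1}$ are then algebraically independent over $\Q(W,V)$. Every equation of $X_V$ over $\Q(V)$ vanishes at $\mu_W(D^{T_*+1})$, so it vanishes at $\mu_W(D)$ for all $D$. Thus $X_W\subseteq X_V$, and Proposition~\ref{prop:variety} shows that $V$ is equivalent to $W$. Theorem~\ref{thm:one} gives the statement about the slopes.
\end{proof}

When the data are real, the rescaling and the layer scalings can be taken real, since they can be read off from ratios of real entries.

\subsection{Networks with Transcendental Activations}\label{sec:real}

\begin{Lemma}\label{lem:slopes}
Fix transcendental activations. For almost all weights and biases, the $n$ functions $x\mapsto s_q(x)$ are algebraically independent over $\R$. If all $f_q(0)=0$, the same holds for almost all weights with zero biases.
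\end{Lemma}

\begin{proof}
Fix $e\ge1$. We first find parameters for which the monomials $\prod_qs_q^{i_q}$, with $0\le i_q\le e$, are linearly independent on the line $x=(t,0,\dots,0)$.

Treat the neurons one at a time, layer by layer. Give $q$ a single non-zero incoming weight $\omega$, from a neuron $r$ of the previous layer; in the first hidden layer use the input $t$. Give $q$ the bias $-\omega a_r(0)$, which is zero if all activations vanish at zero. Then $p_q=\omega y(t)$ with $y(t)=a_r(t)-a_r(0)$. By induction $y$ is analytic and non-constant, so $y(t)=ct^\nu+O(t^{\nu+1})$ with $c\ne0$ and $\nu\ge1$.

The monomials in the earlier slopes span a finite-dimensional space of meromorphic functions of $t$. Choose a basis $h_j(t)=t^{\nu_j}(1+O(t))$ with distinct integers $\nu_j$. Put $s(z)=f_q(z)/z$ and $\omega=\varepsilon^{-\nu}$. For fixed $t\ne0$,
\[
\varepsilon^{-\nu_j}h_j(\varepsilon t)\,s\big(\omega y(\varepsilon t)\big)^i\longrightarrow t^{\nu_j}s(ct^\nu)^i\qquad(\varepsilon\to0).
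\]
The limits, for all $j$ and $0\le i\le e$, are linearly independent because $s$ is not algebraic. This is witnessed by a non-zero determinant of values at finitely many points, and the determinant stays non-zero for small $\varepsilon$. For such an $\varepsilon$, the functions $h_js_q^i$ are independent. This completes the construction.

Multiply the monomials by $\prod_qp_q^e$. They become analytic jointly in the input and the parameters. A determinant of their values at suitable inputs is therefore a non-zero analytic function of the parameters, and its zero set has measure zero. Take the union of these sets over all $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta(W,D^1,\dots,D^T)$ be any non-zero real polynomial. For almost all parameters, $\Delta(W,\cdot)$ is non-zero and Lemma~\ref{lem:slopes} applies. Then $\Delta(W,D(x_1),\dots,D(x_T))$, with its denominators cleared, is a non-zero analytic function of the inputs. So it is non-zero almost everywhere.

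Apply this to a polynomial that defines genericity in Theorem~\ref{thm:alg}. For almost all inputs, $\diag(x_t)$ is invertible, and equality of the induced matrices is exactly the hypothesis of that theorem. Rescalings and layer scalings replace the induced representations by isomorphic ones.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
By Lemma~\ref{lem:slopes} and analyticity, the slopes attained on the open set are Zariski dense. So $X_W\subseteq X_V$, and by Proposition~\ref{prop:variety} we may assume $V=W$. By Theorem~\ref{thm:one}, on a smaller open set the slopes of $(V,g)$ are $c_l(x)D_l(x)$, where $\prod_lc_l(x)=1$ and the $D_l(x)$ are invertible.

We may also assume that, in each hidden layer, the first two pre-activations have independent gradients on this set. Indeed, this is the non-vanishing of an analytic function of $(W,x)$, and that function is not identically zero for rectangular identity weights.

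Suppose that the pre-activations of $(V,g)$ in layer $l$ are $\sigma_lp_l$ for a constant $\sigma_l\neq0$. This is true for $l=1$, with $\sigma_1=1$. Then
\[
c_l=\frac{g_q(\sigma_lp_q)}{\sigma_lf_q(p_q)}
\]
for each $q$ in the layer. So $c_l$ is a function of either one of two independent coordinates, and it is constant on a smaller open set. Put $\sigma_{l+1}=c_l\sigma_l$. The identity $g_q(\sigma_lt)=\sigma_{l+1}f_q(t)$ holds on an interval, and by analyticity on $\R$. The pre-activations of the next layer are $\sigma_{l+1}p_{l+1}$, so the induction continues. It ends with $\sigma_{L+1}=1$. Thus $(V,g)$ is the rescaling of $(W,f)$ with $(\sigma_q,\tau_q)=(\sigma_l,\sigma_{l+1})$ on layer $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in the proof of Theorem~\ref{thm:main}, we may assume that $(W,D(x_1),\dots,D(x_T))$ is generic. We may also assume that, for each $q$, the numbers $p_q(x_t)$ are distinct and non-zero.

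It suffices to find arbitrarily close real data $(V,\widetilde D^1,\dots,\widetilde D^T)$ with the same products and with $V$ not equivalent to $W$. To see this, run the forward pass on each $x_t$ with these weights and slopes and the original biases. The pre-activations at each neuron stay distinct and non-zero. Polynomial interpolation then gives activation functions with the prescribed slopes.

Suppose that $(H_0)$ fails. Choose $I$ attaining $\lambda>0$, and choose $l\in I$. Equality holds throughout \eqref{eq:upper}, so $\cE_l\subseteq\cT$. This is true at all data near ours, and $\dim\cT$ is constant there. Replace $W_l$ by $(1+\varepsilon e_{12})W_l$. The derivative of each product with respect to $\varepsilon$ lies in $\cE_l$, so a variation of the slopes cancels it. By constant rank this variation can be chosen smoothly, and solving the resulting differential equation keeps all $T$ products fixed. The cross-ratio of the upper left $2\times2$ block of $W_l$ changes with $\varepsilon$, whereas it takes finitely many values on weights equivalent to $W$.

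Now suppose that $(H_0)$ holds and $T(dk-\delta-1)<P$. By the constant rank theorem, the nearby real data with the same products form a manifold of dimension at least $w+Tn-Tdk$. The weights equivalent to $W$ form a semialgebraic set of dimension at most $2n-(L-1)=w-P$. For fixed nearby weights, the nearby slopes with the given products form a set of dimension at most $T(L-1)$. The hypothesis says that
\[
w+Tn-Tdk>w-P+T(L-1).
\]
So every neighbourhood of our data contains solutions whose weights are not equivalent to $W$.
\end{proof}

\end{document}
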